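# Exact Agnostic Sample Compression for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which convex losses allow linear prediction to be compressed exactly. A compression scheme keeps a few examples and a few bits, and from these alone must recover a predictor whose empirical loss is no larger than that of any linear predictor. Schemes of bounded size were known to exist for the absolute loss, and not to exist for the $\ell_p$ losses with $1<p<\infty$. We show that for finitely many labels, a convex loss has a scheme of bounded size if and only if its Bayes risk is polyhedral. For regression with real labels, the condition is that the loss be piecewise linear. We then show that with finitely many labels, *every* convex loss has an exact scheme of size $O(d\log m)$ for $m$ examples in $\mathbb R^d$. This covers logistic regression and least squares with discrete labels, for which the logarithm is necessary. With real labels, by contrast, an exact scheme for $\ell_p$ regression with $1<p<\infty$ cannot discard even one example. Finally, we give upper and lower bounds for approximate schemes in terms of the number of linear pieces needed to approximate the Bayes risk.

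## 1 Introduction

Many learning algorithms return a predictor that depends on only a small part of the training data. Sample compression schemes formalize this behavior [10]. An encoder selects a few examples and some side information, and a decoder turns the selection into a predictor. In the agnostic setting, the scheme is *exact* if this predictor fits the whole sample at least as well as every hypothesis in a given class.

For classification with the 0-1 loss, learnability implies exact compression of size logarithmic in the sample length $m$ [3], and for binary labels the size can be made independent of $m$ [11]. Much less is known about the convex losses that are minimized in practice, even for linear predictors. David, Moran, and Yehudayoff [3] show that least squares has no exact scheme of size $m/2$. Attias, Hanneke, Kontorovich, and Sadigurschi [1] give exact schemes of size linear in the dimension for $\ell_1$ and $\ell_\infty$ regression, and rule out bounded size for every other $\ell_p$. These results leave two questions open. Which property of a loss makes bounded exact compression possible? And can a smooth loss, such as the logistic loss, be compressed exactly at all?

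We answer both questions for linear predictors on $\mathbb R^d$. The first answer depends only on the *Bayes risk* of the loss, which is the least expected loss as a function of the label distribution.

**Theorem 1.** *Let $L$ be a convex loss on a finite label set, and let $d\ge1$. Linear predictors on $\mathbb R^d$ have an exact scheme of bounded size if and only if the Bayes risk of $L$ is polyhedral. In that case size $O_L(d)$ suffices.*

The loss itself need not be polyhedral. When the condition fails, the price is only logarithmic.

**Theorem 2.** *Let $L$ be any convex loss with $n$ labels and predictions in $\mathbb R^k$. Linear predictors on $\mathbb R^d$ have an exact scheme which, on samples of length $m$, keeps at most $dk+1$ examples and $O(dkn\log(2km))$ bits. If the Bayes risk is strictly concave along some edge of the simplex, then for $m\ge d$ every exact scheme has size at least $d\log(m/d)-3d$ on some sample of length at most $m$.*

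The features here are arbitrary real vectors, with no assumption on norms, margins, or precision. For the logistic loss, the decoder may predict the probabilities $0$ and $1$, which is unavoidable on separable data.

Regression with a continuum of labels has a similar criterion for bounded size, but the penalty for failing it can be far larger.

**Theorem 3.** *Let $\phi:\mathbb R\to\mathbb R$ be convex with $\phi(r)>\phi(0)=0$ for $r\ne0$. Consider linear regression on $\mathbb R^d$ with labels $y\in[0,1]$ and loss $\phi(u-y)$.*

1. *There is an exact scheme of bounded size if and only if $\phi$ is piecewise linear, with finitely many pieces, on $[-1,1]$.*
2. *If $\phi$ is differentiable and strictly convex near $0$, the optimal size of an exact scheme on samples of length $m$ is $m$.*

Our upper bounds share one construction. We replace the loss by a polyhedral loss that lies below it and has nearly the same Bayes risk. Minimizing the new loss is a linear program, whose solution is determined by a few examples. A link function then converts the resulting predictions into predictions for the original loss (§3). For Theorem 2, we make the error of the link a small fraction of the regret at the worst feature vector, and pay for it by memorizing that one vector (§4). The construction also gives bounds for approximate schemes (Theorems 4 and 5). For example, the optimal size for $\ell_p$ regression, $1<p<\infty$, at small accuracy $\varepsilon$ is $\Theta(d\log(1/\varepsilon))$.

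**Related works.** The closest work is that of Attias et al. [1]. Their $\ell_1$ scheme keeps the examples that define a basic solution of a linear program, a device also familiar from quantile regression [9]. Our Lemma 1 is the same argument for general polyhedral losses. Their lower bound for $\ell_p$ is logarithmic in $m$, and that of David et al. [3] for $\ell_2$ is $m/2$. Both count the messages available over a finite set of examples, as our lower bounds do. Theorem 3(2) improves both bounds to $m$.

Approximate compression has been studied for general function classes [1, 2, 3]. Most recently, Zhang, Yang, and Wang [14] obtain size near-linear in the fat-shattering dimension for the squared loss, along with a lower bound of $\Omega(\log(1/\varepsilon))$ for a fixed class. These works fix the loss and vary the class, whereas we fix the class and vary the loss.

In the study of surrogate losses, Finocchiaro, Frongillo, and Waggoner [5] show that a loss whose expected value always attains its minimum has a polyhedral Bayes risk exactly when it has a finite *representative set*, and exactly when it *embeds* a discrete loss. We use an approximate version of their representative sets. Like their thickened link, our link in §4 must be correct for every distribution under which a given prediction is nearly optimal. Replacing a loss vector by a prediction that dominates it is the idea of a substitution function in online learning [13]. Improper predictors are also known to help in online logistic regression [6].

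## 2 Setting

Logarithms are in base 2, and $C$ and $C_0$ denote absolute constants.

### 2.1 Losses and Bayes Risks

Until §5, the label set $\mathcal Y$ is finite, with $n=|\mathcal Y|$ and probability simplex $\Delta$. A *convex loss* is a map $L:\mathbb R^k\to\mathbb R_+^{\mathcal Y}$ whose coordinates $L_y$ are convex. Its *Bayes risk* is
$$H(c)=\inf_{u\in\mathbb R^k}\langle c,L(u)\rangle,\qquad c\in\mathbb R_+^{\mathcal Y}.$$
On $\Delta$, the function $H$ is concave and continuous [12, Theorem 10.2]. We call it *polyhedral* if it is the minimum of finitely many linear functions there.

For the logistic loss, the infimum need not be attained. We therefore allow limits of predictions, and identify each prediction with its vector of losses. Let $Z$ be the closure of $L(\mathbb R^k)$ in the compact space $[0,\infty]^{\mathcal Y}$. With the convention $0\cdot\infty=0$, the map $z\mapsto\langle c,z\rangle$ is continuous for each fixed $c$, and its minimum over $Z$ is $H(c)$. For the logistic loss, $Z$ corresponds to the closed simplex of predicted probabilities. If every $L_y$ has bounded sublevel sets, as for the squared loss, then every point of $Z$ is dominated by some $L(u)$, and limits are not needed.

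We say $z\in Z$ is *$\varepsilon$-optimal* for $p\in\Delta$ if $\langle p,z\rangle\le H(p)+\varepsilon$.

**Definition 1 (Representative number).** For $\varepsilon\ge0$, let $N(\varepsilon)$ be the least size of a set of finite vectors in $Z$ that contains an $\varepsilon$-optimal vector for every $p\in\Delta$. If no finite set does, $N(\varepsilon)=\infty$.

Note that $N(0)<\infty$ if and only if $H$ is polyhedral. One direction is immediate. For the other, take $p$ in the relative interior of a full-dimensional linear piece of $H$. An optimal $z$ for $p$ is finite. The function $\langle\cdot,z\rangle-H$ is nonnegative and affine on the piece, and it vanishes at $p$. Hence $z$ is optimal on the whole piece.

We will use the following form of the minimax theorem, which follows from the theorem of the alternative for convex functions together with Helly's theorem ([4]; [12, Theorem 21.1 and Corollary 21.6.2]).

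**Fact 1.** *Let $f_1,\dots,f_r:\mathbb R^k\to\mathbb R$ be convex. Suppose $\inf_u\sum_iq_if_i(u)\le\eta$ for every probability vector $q$ with at most $k+1$ nonzero entries. Then $\inf_u\max_if_i(u)\le\eta$.*

### 2.2 Compression Schemes

A *sample* is a sequence $S=((x_i,y_i))_{i=1}^m$ in $\mathbb R^d\times\mathcal Y$. The empirical losses of a matrix $W\in\mathbb R^{k\times d}$ and of a function $h:\mathbb R^d\to Z$ are
$$L_S(W)=\frac1m\sum_iL_{y_i}(Wx_i),\qquad L_S(h)=\frac1m\sum_ih(x_i)_{y_i}.$$
Affine predictors are the special case in which one feature is constant.

**Definition 2 (Compression scheme).** A *scheme* consists of an encoder $\kappa$ and a decoder $\rho$. The encoder maps a sample to a *message*, which is a subsequence of the sample together with a bit string. The decoder maps a message to a function $\mathbb R^d\to Z$. The *size* of a message is its number of examples plus its number of bits. The scheme is *$\varepsilon$-accurate* if for every sample $S$,
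$$L_S(\rho(\kappa(S)))\le\inf_WL_S(W)+\varepsilon,$$
and *exact* if it is $0$-accurate. We write $s(d,\varepsilon)$ for the least $s\le\infty$ such that some $\varepsilon$-accurate scheme has size at most $s$ on all samples.

As in [1, 3], the decoded function need not be linear. If it always is, the scheme is *proper*.

### 2.3 Models and Links

**Definition 3 (Model, link).** A *$K$-piece model* of $L$ is a loss $\tilde L$ with $0\le\tilde L\le L$ such that each $\tilde L_y$ is the maximum of a list of at most $K$ affine functions. An *$\varepsilon$-link* for the model is a map $\psi:\mathbb R^k\to Z$ with $\psi(u)_y\le\tilde L_y(u)+\varepsilon$ for all $u$ and $y$.

For example, take the modified hinge loss $L_y(u)=\max(1-uy,\,u^2-1)$ of [5], with $y=\pm1$. It is not polyhedral, but the ordinary hinge loss is a 2-piece model of it. Clipping $u$ to $[-1,1]$ gives a $0$-link, since clipping never increases the hinge loss and the two losses agree on $[-1,1]$.

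## 3 Compression and Polyhedral Bayes Risks

In this section we bound $s(d,\varepsilon)$ from both sides by representative numbers. Theorem 1 will be the case $\varepsilon=0$. We first show that any model can be minimized from a short message.

**Lemma 1.** *Fix a $K$-piece model $\tilde L$. For every sample $S$, some minimizer of $\tilde L_S$ can be decoded from at most $dk$ examples and $dk(2\lceil\log K\rceil+1)$ bits.*

*Proof.* The function $\tilde L_S$ is polyhedral and nonnegative, so it has a minimizer. Call a pair $(i,a)$ *active* at $W$ if $a$ is in the list for $y_i$ and $a(Wx_i)=\tilde L_{y_i}(Wx_i)$. Choose a minimizer $W^*$ with as many active pairs as possible. Let $A$ be the affine subspace defined by the equations
$$a(Wx_i)=a'(Wx_i)\quad\text{whenever $(i,a)$ and $(i,a')$ are active at }W^*.$$

Consider a line in $A$ through $W^*$, and the maximal open interval around $W^*$ on which no new pair is active. On this interval $\tilde L_S$ is affine and has an interior minimum, so it is constant. A finite endpoint would be a minimizer with more active pairs than $W^*$. Hence the interval is the whole line, and every point of $A$ is a minimizer.

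At most $dk$ of the equations suffice to define $A$. The encoder sorts them by $i$ and keeps the examples that occur. For each equation it sends the indices of $a$ and $a'$, and one bit saying whether to advance to the next kept example. The decoder returns the point of $A$ of least Euclidean norm. ∎

If the model has an $\varepsilon$-link $\psi$ and $\tilde W$ is the decoded minimizer, then $h(x)=\psi(\tilde Wx)$ satisfies
$$L_S(h)\le\tilde L_S(\tilde W)+\varepsilon\le\inf_WL_S(W)+\varepsilon.\tag{1}$$
It remains to find models with few pieces. We build them from dual certificates for the Bayes risk.

**Lemma 2.** *For every finite set $P\subset\mathbb R_+^{\mathcal Y}\setminus\{0\}$, there is a $(|P|+1)$-piece model $L^P$ such that $\langle c,L^P(u)\rangle\ge H(c)$ for all $c\in P$ and $u\in\mathbb R^k$.*

*Proof.* Fix $c\in P$. The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates, and the infimum is attained [12, Theorem 16.4]. Apply this to $\sum_yc_yL_y$ at $0$. We obtain vectors $g_y$, for $y$ in the support of $c$, with
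$$\sum_yc_yg_y=0,\qquad\sum_yc_yL_y^*(g_y)=-H(c).$$
Put $a_{c,y}(u)=\langle g_y,u\rangle-L_y^*(g_y)$ for $y$ in the support, and $a_{c,y}=0$ otherwise. Then $a_{c,y}\le L_y$, and $\sum_yc_ya_{c,y}$ is identically $H(c)$. Take $L^P_y=\max(0,\max_{c\in P}a_{c,y})$. ∎

**Proposition 1.** *If $N=N(\varepsilon)<\infty$, then $L$ has a $((N+1)^n+1)$-piece model with an $\varepsilon$-link.*

*Proof.* Let $z_1,\dots,z_N$ be as in Definition 1, and put $G(p)=\min_j\langle p,z_j\rangle$. Then $H\le G\le H+\varepsilon$ on $\Delta$. The polyhedron $\{(p,t):p\in\Delta,\ t\le G(p)\}$ is cut out of an $n$-dimensional affine space by $N+n$ inequalities. It therefore has at most $\binom{N+n}{n}\le(N+1)^n$ vertices. Let $P$ be the set of their first components.

For any $q\in\Delta$, the point $(q,G(q))$ lies on a bounded face, so it is a convex combination $\sum_i\lambda_i(p_i,G(p_i))$ of vertices. For every $u$ we obtain
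$$\langle q,L^P(u)\rangle\ge\sum_i\lambda_iH(p_i)\ge G(q)-\varepsilon\ge H(q)-\varepsilon.$$
Fix $u$ and apply Fact 1 to the functions $v\mapsto L_y(v)-L^P_y(u)$. This gives $\inf_v\max_y(L_y(v)-L_y^P(u))\le\varepsilon$. By compactness, some $z\in Z$ has $z_y\le L^P_y(u)+\varepsilon$ for all $y$. Set $\psi(u)=z$. ∎

We now turn to lower bounds. Fix linearly independent features $e_1,\dots,e_d$ and an ordering of the $nd$ examples $(e_j,y)$. Call a sample *diagonal* if it consists of these examples, listed in that order with repetitions, and every $e_j$ occurs equally often. If $p_j$ is the empirical label distribution at $e_j$, then
$$\inf_WL_S(W)=\frac1d\sum_jH(p_j),\tag{2}$$
because the vectors $We_j$ can be chosen independently.

**Lemma 3.** *Diagonal samples give rise to at most $2^{s+1+nd}$ distinct messages of size at most $s$.*

*Proof.* A subsequence of a diagonal sample is determined by its $nd$ multiplicities. The number of messages is thus at most
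$$\sum_{j\ge0}\binom{j+nd-1}{j}2^{s-j+1}=2^{s+1}(1-\tfrac12)^{-nd}.\qquad∎$$

The next lemma turns a large representative number into a prior under which no single prediction is often good. Its proof, in Appendix A, combines the minimax theorem with the $\epsilon$-net theorem for halfspaces.

**Lemma 4.** *Let $\delta\ge0$ and $t\ge1$ satisfy $N(\delta)>(C_0nt)^2$. Then there is a finitely supported prior $\mu$ on the rational points of $\Delta$ such that each $z\in Z$ is $\delta$-optimal for $p\sim\mu$ with probability at most $1/t$.*

**Theorem 4.** *For every convex loss with $n$ labels and predictions in $\mathbb R^k$, every $d\ge1$, and every $\varepsilon\ge0$,*
$$\frac d4\log N(2\varepsilon)-Cnd\ \le\ s(d,\varepsilon)\ \le\ Cdkn\log(2N(\varepsilon)).$$

*Proof.* The upper bound follows from Proposition 1, Lemma 1, and (1).

For the lower bound, consider an $\varepsilon$-accurate scheme of finite size $s$. Let $t$ and $\mu$ be as in Lemma 4 with $\delta=2\varepsilon$. Draw $p_1,\dots,p_d$ independently from $\mu$, and form a diagonal sample with these label distributions, using a common denominator.

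If $h$ is the decoded function, then (2) and Markov's inequality show that $h(e_j)$ is $2\varepsilon$-optimal for $p_j$ for at least $d/2$ indices $j$. A fixed function has this property with probability at most $2^dt^{-d/2}$. By Lemma 3 and a union bound, $2^{s+1+nd}\,2^d\,t^{-d/2}\ge1$, so
$$s\ge\frac d2\log t-(n+1)d-1.$$
If $N(2\varepsilon)=\infty$, then $t$ may be arbitrarily large, so no such scheme exists. Otherwise take $t=\sqrt{N(2\varepsilon)}/(2C_0n)$. If this number is below $1$, the claimed lower bound is nonpositive for a suitable $C$. ∎

Since $N(0)<\infty$ exactly when $H$ is polyhedral, Theorem 1 follows.

**Remarks.** Suppose the infimum defining $H(p)$ is attained for every $p$. By [5], the condition of Theorem 1 then says that $L$ embeds a discrete loss. In this case the decoder needs no limits of predictions. Indeed, we may take $z_j=L(u_j)$ in Proposition 1 with $\varepsilon=0$. By linear programming duality and convexity, for each $u$ there is a probability vector $\lambda$ with
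$$L^P(u)\ge\sum_j\lambda_jL(u_j)\ge L\Big(\sum_j\lambda_ju_j\Big).$$

If such a loss is also differentiable, then bounded exact compression is possible only in a trivial case. A prediction $u$ that is optimal on a full-dimensional piece of $H$ satisfies $\sum_yp_y\nabla L_y(u)=0$ for a spanning set of vectors $p$. All the gradients therefore vanish, and $u$ is optimal for every label at once.

## 4 Logarithmic Size via Local Links

When $H$ is not polyhedral, no model has a $0$-link, so the decoder must tolerate some error. In this section we recover the error from the sample itself, and prove Theorem 2.

A *count vector* is a nonzero $c\in\mathbb Z_{\ge0}^{\mathcal Y}$, and we write $|c|=\sum_yc_y$. Fix the sample length $m$, and put
$$M=(k+1)m(m+1).$$
Let $\tilde L=L^P$ be the model of Lemma 2, where $P$ is the set of count vectors with $|c|\le M$. For $c\in P$, define the true regret and the model regret by
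$$R_c(z)=\langle c,z\rangle-H(c),\qquad\tilde R_c(u)=\langle c,\tilde L(u)\rangle-H(c).$$
Both are nonnegative. The next lemma says that this one model has an accurate link at every scale $\lambda$, however small, provided we only consider count vectors whose model regret is at most $\lambda$.

**Lemma 5 (Local link).** *For every $\lambda\ge0$ there is a map $\psi_\lambda:\mathbb R^k\to Z$ such that, for all $u$ and all count vectors $c$ with $|c|\le m$,*
$$\tilde R_c(u)\le\lambda\quad\Longrightarrow\quad R_c(\psi_\lambda(u))\le\tilde R_c(u)+\frac\lambda m.$$

*Proof.* Fix $u$, and let $T$ be the set of count vectors with $|c|\le m$ and $\tilde R_c(u)\le\lambda$. If $T$ is empty, any value of $\psi_\lambda(u)$ will do. Otherwise, by Fact 1 and the compactness of $Z$, it suffices to show that
$$\inf_v\sum_{c\in T}q_cR_c(L(v))\le\sum_{c\in T}q_c\tilde R_c(u)+\frac\lambda m\tag{3}$$
for every probability vector $q$ on $T$ with at most $k+1$ nonzero entries.

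Let $J=(k+1)m$ and $j_c=\lceil Jq_c\rceil$. The count vector $c'=\sum_cj_cc$ has $|c'|\le(J+k+1)m=M$, so it belongs to $P$. Since regrets are nonnegative and $q_c\le j_c/J$,
$$\begin{aligned}
\inf_v\sum_cq_cR_c(L(v))
&\le\frac1J\inf_v\sum_cj_cR_c(L(v))
=\frac1J\Big(H(c')-\sum_cj_cH(c)\Big)\\
&\le\frac1J\Big(\langle c',\tilde L(u)\rangle-\sum_cj_cH(c)\Big)
=\sum_c\frac{j_c}J\tilde R_c(u).
\end{aligned}$$
At most $k+1$ of the weights $j_c/J$ differ from $q_c$, each by at most $1/J$, and $0\le\tilde R_c(u)\le\lambda$ on $T$. The last sum is therefore at most $\sum_cq_c\tilde R_c(u)+(k+1)\lambda/J$, which gives (3). ∎

The right scale $\lambda$ is a real number that depends on the sample, so it cannot be sent as a short bit string. The decoder can, however, compute it from one additional example and its count vector.

**Construction 1.** Let $S$ have length $m$. For each distinct feature vector $x$ in $S$, let $c_x$ count the labels that occur with $x$.

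*Encoder.*

1. Send $m$ in a self-delimiting code. This determines the model $\tilde L$.
2. Use Lemma 1 to encode a minimizer $\tilde W$ of $\tilde L_S$.
3. Put $r_x=\tilde R_{c_x}(\tilde Wx)$, and choose $x^\circ$ maximizing $r_x$. Keep and mark one example with feature vector $x^\circ$, and send $c_{x^\circ}$.

*Decoder.* Recover $\tilde W$ and compute $\lambda=r_{x^\circ}$. Let $h(x^\circ)\in Z$ be optimal for $c_{x^\circ}$, and let $h(x)=\psi_\lambda(\tilde Wx)$ for $x\ne x^\circ$.

*Proof of Theorem 2.* There are at most $m$ distinct feature vectors, and each has $r_x\le\lambda$. The regret of $h$ at $x^\circ$ is zero. Lemma 5 therefore gives
$$\sum_xR_{c_x}(h(x))\le\sum_{x\ne x^\circ}\Big(r_x+\frac\lambda m\Big)\le\sum_{x\ne x^\circ}r_x+\lambda=\sum_xr_x.$$
Add $\sum_xH(c_x)$ to both sides and divide by $m$. We get $L_S(h)\le\tilde L_S(\tilde W)\le\inf_WL_S(W)$, so the scheme is exact.

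The scheme keeps at most $dk+1$ examples. The model has at most $(M+1)^n$ pieces, so step 2 uses $O(dkn\log(2km))$ bits. Steps 1 and 3 use $O(n\log(2m))$ bits.

For the lower bound, use only the two labels of the given edge, and consider diagonal samples in which each $e_j$ occurs $g=\lfloor m/d\rfloor$ times. There are $(g+1)^d$ such samples. If one prediction were optimal for two distinct distributions on the edge, then $H$ would be affine between them. By (2), the samples must therefore all receive different messages. Lemma 3 with $n=2$ gives $2^{s+1+2d}\ge(g+1)^d$, and hence $s\ge d\log(m/d)-3d$. ∎

For least squares, the dependence on the number of labels can be made logarithmic.

**Corollary 1.** *Least squares with features in $\mathbb R^d$ and labels in $\{0,1/B,2/B,\dots,1\}$ has an exact scheme that keeps at most $d+1$ examples and $O(d\log(2Bm))$ bits.*

*Proof.* Let $\theta_c$ be the mean label under $c$. In Lemma 2 we may use the tangents at $\theta_c$, namely $a_{c,y}(u)=2\theta_cu-\theta_c^2-2yu+y^2$. The point mass at $y$ already contributes the zero function, so
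$$\tilde L_y(u)=g(u)-2yu+y^2,\qquad g(u)=\max_{c\in P}\,(2\theta_cu-\theta_c^2).$$
Each $\theta_c$ is a fraction in $[0,1]$ with denominator at most $BM$, so the model has at most $(BM+1)^2$ pieces. Moreover, $\tilde R_c(u)=|c|\,(g(u)-2\theta_cu+\theta_c^2)$. In step 3 it therefore suffices to send $|c_{x^\circ}|$ and $\theta_{c_{x^\circ}}$. ∎

## 5 Regression with Real Labels

Now let $\mathcal Y=[0,1]$, $k=1$, and $L_y(u)=\phi(u-y)$, with $\phi$ as in Theorem 3. Decoders and links output real numbers, so an $\varepsilon$-link satisfies $L_y(\psi(u))\le\tilde L_y(u)+\varepsilon$ for all $u$ and $y$. Lemma 1 and inequality (1) still hold, as their proofs do not use the finiteness of $\mathcal Y$.

Each pair of labels defines a two-label loss $(L_y,L_{y'})$. Let $N_\phi(\varepsilon)$ be the supremum of its representative number over all pairs. The following lemma, proved in Appendix B, shows that these two-label problems control the whole loss.

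**Lemma 6.** *If $N=N_\phi(\varepsilon)<\infty$, then $L$ has a $(2(N+1)^2+2)$-piece model with a $3\varepsilon$-link.*

**Theorem 5.** *For every $d\ge1$ and $\varepsilon\ge0$,*
$$\frac d4\log N_\phi(2\varepsilon)-Cd\ \le\ s(d,\varepsilon)\ \le\ Cd\log(2N_\phi(\varepsilon/3)).$$

*Proof.* For the lower bound, apply Theorem 4 to each pair of labels. For the upper bound, combine Lemma 6, Lemma 1, and (1). ∎

For example, let $\phi(r)=|r|^p$ with $1<p<\infty$. A uniform grid of predictions gives $N_\phi(\varepsilon)=O_p(1/\varepsilon)$. For the labels $0$ and $1$, the Bayes risk has strictly negative second derivative near the uniform distribution. A single prediction is thus $\varepsilon$-optimal there only on an interval of length $O_p(\sqrt\varepsilon)$, so $N_\phi(\varepsilon)=\Omega_p(\varepsilon^{-1/2})$. Hence $s(d,\varepsilon)=\Theta(d\log(1/\varepsilon))$ for all $d$, once $\varepsilon>0$ is small enough in terms of $p$.

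*Proof of Theorem 3(1).* By Theorem 5, we must show that $N_\phi(0)<\infty$ if and only if $\phi$ has finitely many linear pieces on $[-1,1]$.

Suppose $\phi$ has finitely many such pieces. For labels $y\le y'$, every mixture of $L_y$ and $L_{y'}$ is minimized at an endpoint of $[y,y']$ or at a kink of one of the two functions in that interval. The number of these points is bounded independently of $y$ and $y'$.

Conversely, suppose $N_\phi(0)<\infty$. Then the Bayes risk $H$ of $(L_0,L_1)$ is polyhedral. Fix $u\in(0,1)$. The subgradients of $L_0$ and $L_1$ at $u$ have opposite signs, so $u$ is optimal for some distribution. It is not optimal for either point mass. The line $p\mapsto\langle p,L(u)\rangle$ therefore touches the graph of $H$ at one of its finitely many interior breakpoints.

Thus $(0,1)$ is covered by finitely many intervals, each of which is the set of minimizers of a strictly positive mixture of $L_0$ and $L_1$. A positive mixture of convex functions can be constant on an interval only if both are affine there. So $\phi(u)$ and $\phi(u-1)$ both have finitely many linear pieces on $[0,1]$. ∎

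## 6 When No Example Can Be Discarded

Theorem 2 uses a finite label set and an improper decoder. We now show that without either one, exact compression can fail completely, whatever finite amount of side information is allowed.

**Lemma 7.** *Let $I$ be an infinite set, and let $S(t)$, $t\in I^m$, be samples of length $m$ whose $i$th example depends only on $t_i$. Suppose an encoder uses at most $b$ bits on these samples, and gives different messages to $S(t)$ and $S(t')$ whenever $t$ and $t'$ differ in exactly one coordinate. Then it keeps all $m$ examples of some $S(t)$.*

*Proof.* Suppose not, and restrict $I$ to a subset of size $J$. To each $t$ assign three items: the set of kept positions, the bit string, and the vector $t$ with its first discarded coordinate deleted. Two vectors with the same items give the same message and differ in at most one coordinate, so they are equal. Hence $J^m\le2^m\,2^{b+1}J^{m-1}$, which is false for large $J$. ∎

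*Proof of Theorem 3(2).* Keeping the whole sample gives an exact scheme of size $m$. For the lower bound, choose $\delta\in(0,1)$ such that $\phi$ is differentiable and strictly convex on a neighborhood of $[-\delta,\delta]$. Let $S(t)=((e_1,t_i))_{i=1}^m$ for $t\in[0,\delta]^m$. An exact decoder must predict at $e_1$ a number $\theta\in[0,\delta]$ with
$$\sum_i\phi'(\theta-t_i)=0.$$
Since $\phi'$ is strictly increasing on $[-\delta,\delta]$, the same $\theta$ cannot satisfy this equation after a single $t_i$ is changed. Lemma 7 therefore rules out size at most $m-1$. ∎

**Proposition 2.** *Consider least squares with $d=1$ and labels in $\{0,1\}$. A proper exact scheme that uses a bounded number of bits on samples of length $m$ keeps all the examples of some such sample.*

*Proof.* Let $S(t)=((t_i,1))_{i=1}^m$. For $t\ne0$, the unique optimal weight is $w(t)=\sum_it_i/\sum_it_i^2$. Every partial derivative of $w$ equals $-1/m$ at $t=(1,\dots,1)$. So $w$ is strictly decreasing in each coordinate on $I^m$, for a small interval $I$ around $1$. Now apply Lemma 7. ∎

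## 7 Conclusions

For linear prediction with a convex loss, the Bayes risk decides whether exact compression of bounded size is possible, and with finitely many labels logarithmic size is always possible. Several questions remain open. Our upper and lower bounds do not match in their dependence on $k$ and $n$. For regression losses that satisfy neither condition in Theorem 3, we show that the exact size is unbounded but do not determine its growth in $m$. Finally, our links are defined through a minimax argument, and it would be useful to know when they can be computed efficiently for large label sets.

## A Existence of a Hard Prior

We use a weak form of the $\epsilon$-net theorem [7]. There is an absolute constant $C_0$ such that, for every finitely supported probability measure $\nu$ on $\mathbb R^n$ and every $t\ge1$, some set of at most $(C_0nt)^2$ points of the support meets every closed halfspace of measure at least $1/t$. Combining this theorem with linear programming duality is a standard way to bound transversals [8, Chapter 10].

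*Proof of Lemma 4.* Suppose no such prior exists. Let $Q$ be the set of rational distributions with full support, and let $K=\lfloor(C_0nt)^2\rfloor$. A vector that is $\delta$-optimal for a point of $Q$ has only finite coordinates.

Fix a finite nonempty set $Q'\subset Q$. For every prior on $Q'$, some $z\in Z\cap\mathbb R^{\mathcal Y}$ is $\delta$-optimal with probability greater than $1/t$. Only finitely many subsets of $Q'$ can arise as the set on which a vector is $\delta$-optimal, so the minimax theorem for finite games applies. It gives a finitely supported probability measure $\nu$ on $Z\cap\mathbb R^{\mathcal Y}$ with
$$\nu\{z:\langle p,z\rangle\le H(p)+\delta\}\ge1/t\qquad\text{for all }p\in Q'.$$
These sets are halfspaces. Hence some $K$-tuple in $Z^K$ contains a $\delta$-optimal vector for every $p\in Q'$.

For a fixed $p$, the tuples containing a $\delta$-optimal vector form a closed subset of the compact space $Z^K$. We have shown that these sets, for $p\in Q$, have the finite intersection property. So a single tuple works for all of $Q$. Delete its members that have an infinite coordinate, since they are $\delta$-optimal for no point of $Q$. As $H$ is continuous and $Q$ is dense, the remaining vectors work for all of $\Delta$. Thus $N(\delta)\le K$, a contradiction. ∎

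## B A Link for Real Labels

Clipping a prediction to $[0,1]$ does not increase any $L_y$. For each two-label loss, every limit of predictions is therefore dominated by a prediction in $[0,1]$.

*Proof of Lemma 6.* Fix a label $y$. Apply Proposition 1 to the two-label losses $(L_y,L_1)$ and $(L_y,L_0)$, and let $\tilde L_y$ be the maximum of the first coordinates of the two resulting models. This defines a model with the stated number of pieces. Since models lie below the loss, the two links give, for every $v$, points $u',u''\in[0,1]$ with
$$\begin{aligned}
L_y(u')&\le\tilde L_y(v)+\varepsilon,&\qquad L_1(u')&\le L_1(v)+\varepsilon,\\
L_y(u'')&\le\tilde L_y(v)+\varepsilon,&\qquad L_0(u'')&\le L_0(v)+\varepsilon.
\end{aligned}\tag{4}$$

Because $0\le\tilde L_y\le L_y$, the convex function $\tilde L_y$ is minimized at $y$. Clipping $v$ to $[0,1]$ thus does not increase any $\tilde L_y$, and it suffices to define the link for $v\in[0,1]$. Put
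$$\alpha=\min\{u\in[0,1]:L_1(u)\le L_1(v)+\varepsilon\},\qquad\beta=\max\{u\in[0,1]:L_0(u)\le L_0(v)+\varepsilon\}.$$
Then $\alpha\le v\le\beta$, and neither endpoint depends on $y$. By (4), the interval $\{u:L_y(u)\le\tilde L_y(v)+\varepsilon\}$ contains a point $u'\ge\alpha$ and a point $u''\le\beta$. It therefore contains some $u_y\in[\alpha,\beta]$.

The function $L_0+L_1$ is convex, so its value at $v$ is at most its value at one of $\alpha$ and $\beta$. Suppose first that this holds for $\alpha$. Then
$$L_0(\beta)\le L_0(v)+\varepsilon\le L_0(\alpha)+L_1(\alpha)-L_1(v)+\varepsilon\le L_0(\alpha)+2\varepsilon.$$
Set $\psi(v)=\beta$. By convexity, the increment of $\phi$ over $[u_y-y,\beta-y]$ is at most its increment over $[u_y,\beta]$. Also, $L_0$ is nondecreasing on $[0,1]$. Hence for every $y$,
$$L_y(\beta)-L_y(u_y)\le L_0(\beta)-L_0(u_y)\le L_0(\beta)-L_0(\alpha)\le2\varepsilon.$$

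In the other case, the symmetric computation gives $L_1(\alpha)\le L_1(\beta)+2\varepsilon$. We set $\psi(v)=\alpha$, and obtain for every $y$
$$L_y(\alpha)-L_y(u_y)\le L_1(\alpha)-L_1(u_y)\le L_1(\alpha)-L_1(\beta)\le2\varepsilon.$$
In both cases, $L_y(\psi(v))\le L_y(u_y)+2\varepsilon\le\tilde L_y(v)+3\varepsilon$ for all $y\in[0,1]$. ∎
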